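\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\g}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{\bf Universal Discounting Yields a Limit Value\\
in Every Computable Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The long-run performance of an agent can be measured by its average reward
$U$ up to cycle $m$, or by its normalized discounted reward $V$ from cycle
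$k$ on. Under all customary discounts both can oscillate forever, even in
simple computable environments. We show that the universal discount
$2^{-K(k)}$ has no such defect. For every computable stochastic environment
and policy, $V$ converges almost surely, and the expected number of its
oscillations is at most linear in their Kolmogorov complexity. The optimal
values after the best and after the worst history converge too, even in
zero-sum games. The same holds for all enumerable discounts with maximal
tails, and any two of these have asymptotically proportional tails. For the
monotone ones the limit of $V$ extends the limit of $U$. A computable
discount gives a limit in all computable environments if and only if its sum
is Martin-L\"of random. The convergence results follow from a superadditive
extension of the limit theorem of Barmpalias and Lewis-Pye.
\end{abstract}
{\small\tableofcontents}

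\newpage
\section{Introduction}\label{secInt}

An agent and an environment take turns. In cycle $k$ the agent chooses an
action $a_k$, and the environment answers with a percept that contains a
reward $r_k\in[0,1]$. We want to describe the long-run performance of the
agent by one number, without assuming that the environment is Markov,
stationary or ergodic.

The first candidate is the limit $U_{1\infty}$ of the average value. The
second is the limit $V_{\infty\g}$ of the discounted value for a summable
discount sequence $\g$ \cite{Hutter02}. Here
\[
  U_{1m}:=\frac1m\sum_{i=1}^m r_i,\qquad
  V_{k\g}:=\frac1{\Ga_k}\sum_{i=k}^\infty\g_ir_i,\qquad
  \Ga_k:=\sum_{i=k}^\infty\g_i .
\]
Hutter \cite{Hutter06} compared the two for monotone $\g$. They agree
whenever both exist. If the horizon $\Ga_k/\g_k$ is at least linear in $k$,
then $V_{\infty\g}$ exists whenever $U_{1\infty}$ does, and if it is
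superlinear, then $V_{\infty\g}$ exists for further reward sequences. This
leaves the problem of existence itself. Each of the discounts tabulated in
\cite{Hutter06} that has infinite support fails on a reward sequence printed
by a short program.

No discount can serve all reward sequences, but one may hope to serve all
{\em computable} environments. The natural candidate is the universal
discount $\g_k=2^{-K(k)}$, where $K$ is prefix Kolmogorov complexity. It is
favored in \cite[Sec.4.5]{Hutter07} as the most farsighted enumerable
discount. Does it assign a limit value to every computable interaction? The
difficulty is that $K$ is erratic and depends on the universal machine.
Estimates of $2^{-K}$ normally hold only within a constant factor, which
says nothing about the convergence of a ratio. In particular, the tails of
$2^{-K}$ are known to agree within a constant factor with those of any
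computable positive series whose sum is Martin-L\"of random
\cite{Bienvenu12,Andreev17}.

The closest earlier result is an exact limit theorem of Barmpalias and
Lewis-Pye \cite{Barmpalias17}, which sharpens a bound of Ku\v cera and Slaman
\cite{Kucera01}: if $x_k\to x$ and $y_k\to y$ are computable increasing
sequences of rationals and $y$ is Martin-L\"of random, then $(x-x_k)/(y-y_k)$
converges. Miller \cite{Miller17} extended it to differences of such
sequences, and Titov \cite{Titov24} to monotone translation functions between
arbitrary reals. In our terms it says that $V_{\infty\g}$ exists if discount
and rewards are computable and $\Ga_1$ is random. These theorems concern the
errors of computable approximations. The tails of $2^{-K}$ are not of this
form, and optimal values are not even sums.

\paradot{Contents and main results}
After some examples in Section \ref{secEx}, we prove a limit theorem for
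computable {\em superadditive} arrays (Section \ref{secSup}, Theorem
\ref{thSup}). It relates to \cite{Barmpalias17} as Kingman's ergodic theorem
\cite{Kingman68} relates to Birkhoff's, and it comes with a bound on the
number of oscillations. We apply it to the {\em maximal} discounts, the
enumerable discounts whose tails decay most slowly. The universal discount is
one of them.

Our main result is that under a maximal discount, $V_{\infty\g}$ exists
almost surely for {\em every} computable environment and policy (Section
\ref{secLim}, Theorem \ref{thLim}). The expected number of oscillations is at
most linear in their complexity, and this order is optimal. On the way we show
that the tails of any two maximal discounts are asymptotically proportional,
so the horizon of the universal discount is in a precise sense independent of
the machine (Section \ref{secHor}, Theorem \ref{thHor}).

Among computable discounts maximality is also necessary, and is equivalent
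to randomness of $\Ga_1$ (Section \ref{secConv}, Theorem \ref{thConv}). For
monotone maximal discounts the limit value extends the average value, and a
computable reward sequence has an average value exactly if all these
discounts agree on it (Section \ref{secAv}, Theorem \ref{thAv}).

Finally, in every computable environment or zero-sum game the optimal values
after the worst and after the best history converge (Section \ref{secOpt},
Theorem \ref{thOpt}). In any class of environments where the two limits
coincide, the Bayes-optimal agent learns to attain them (Theorem
\ref{thBayes}). For monotone maximal discounts this covers all computable
communicating MDPs, with infinitely many states allowed.

\section{Example Discounts and Environments}\label{secEx}

\paradot{Notation}
We write $\N=\{1,2,...\}$. A {\em discount} is a summable sequence $\g$ of
positive reals. It is {\em monotone} if $\g_{k+1}\leq\g_k$ for all $k$. Lower
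and upper limits are marked by bars, as in $\underline U_{1\infty}$ and
$\overline V_{\infty\g}$. The {\em upcrossing number} $N_{\alpha\beta}(Q)$ of
a sequence $Q$ is the supremum of all $n$ for which there are
$k_1<...<k_{2n}$ with $Q_{k_j}<\alpha$ for odd $j$ and $Q_{k_j}>\beta$ for
even $j$.

A sequence $u$ is {\em enumerable} if $u_i=\sup_m u_{i,m}$ for a computable
array of rationals $0\leq u_{i,1}\leq u_{i,2}\leq...$ The complexity $K$ of a
computable sequence or measure is that of its simplest program. We use two
standard facts \cite{Li08}.
\begin{itemize}
\item[(F1)] $2^{-K(k)}$ is an enumerable discount, and $u_k=O(2^{-K(k)})$ for
every summable enumerable $u$.
\item[(F2)] For every finite alphabet $\cal Z$ there are an enumerable
semimeasure $M$ and a constant $c_0$ such that $P(z)\leq c_02^{K(P)}M(z)$ for
all strings $z$ and all computable probability measures $P$ on
${\cal Z}^\infty$. (Semimeasure means $1\geq M(z)\geq\sum_{z'\in\cal Z}M(zz')$.)
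\end{itemize}
A {\em test} is a sequence of uniformly enumerable unions $G_n$ of rational
open intervals, where $G_n$ has Lebesgue measure at most $2^{-n}$. A real is
(Martin-L\"of) {\em random} if it lies in $\bigcap_nG_n$ for no test. Random
reals are incomputable, and stay random if a computable real is added
\cite{Downey10}.

A {\em reference series} is a computable sequence $\om$ of positive rationals
whose sum is finite and random. The increments of a strictly increasing
computable approximation of Chaitin's halting probability are an example. We
fix an arbitrary reference series and put
$\Om_k:=\sum_{i\geq k}\om_i$ and $\om(A):=\sum_{i\in A}\om_i$.

\paradot{Agents and environments}
Actions and percepts come from fixed finite sets, and each percept carries a
rational reward in $[0,1]$. A policy $\pi$ assigns to every history a
distribution of the next action. An environment $\mu$ assigns to every
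history and action a distribution of the next percept. They are computable if
these probabilities are. Together they define a measure $P^{\pi\mu}$ on
infinite histories, and $h_{<k}$ denotes the first $k-1$ cycles.

For a history $h$ of $k-1$ cycles, $V^{\pi\mu}_{k\g}(h)$ is the expectation
of $V_{k\g}$ when $\pi$ and $\mu$ continue $h$, and
$V^{*\mu}_{k\g}(h):=\sup_\pi V^{\pi\mu}_{k\g}(h)$. As there are finitely many
actions and $\g$ is summable, some policy attains this supremum after all
histories.

\begin{definition}[Maximal discount]\label{defMax}
An enumerable discount $\g$ is maximal if $\Ga'_k=O(\Ga_k)$ for every
enumerable discount $\g'$.
\end{definition}

The table lists three customary and four maximal discounts. Here $c$ stands
for various positive constants.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l||c|c|c|c|c}
 \mbox{Discount} & \g_k & \Ga_k & \mbox{comput.} & \mbox{monot.} & \mbox{maximal}\\ \hline\hline
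 \mbox{geometric} & 2^{-k} & 2^{1-k} & \mbox{yes} & \mbox{yes} & \mbox{no}\\
 \mbox{quadratic} & k^{-2} & \sim1/k & \mbox{yes} & \mbox{yes} & \mbox{no}\\
 \mbox{harmonic} & 1/(k\ln^2(k+1)) & \sim1/\ln k & \mbox{yes} & \mbox{yes} & \mbox{no}\\ \hline
 \mbox{Chaitin} & \om_k & \Om_k & \mbox{yes} & \mbox{optional} & \mbox{yes}\\
 \mbox{\quad averaged} & \sum_{m\geq k}\om_m/m & \sim c\,\Om_k & \mbox{yes} & \mbox{yes} & \mbox{yes}\\
 \mbox{universal} & 2^{-K(k)} & \sim c\,\Om_k & \mbox{no} & \mbox{no} & \mbox{yes}\\
 \mbox{\quad averaged} & \sum_{m\geq k}2^{-K(m)}/m & \sim c\,\Om_k & \mbox{no} & \mbox{yes} & \mbox{yes}
\end{array}
\]
The universal discount is maximal by (F1). Its averaged version belongs to an
agent that maximizes $U_{1m}$ for an unknown lifetime $m$ of weight
$2^{-K(m)}$. It is maximal because
$\Ga_k\geq\frac12\sum_{m\geq k}2^{-K(2m)}$ and $K(2m)\leq K(m)+O(1)$. Both
Chaitin discounts have the random sum $\Om_1$, so they are maximal by Theorem
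\ref{thConv}. The entries $\sim c\,\Om_k$ are proved in Theorem \ref{thHor}.

The next two examples apply to every discount whose tails $\Ga_k$ are
computable, hence to the first three rows.

\begin{example}[\boldmath Neither $U_{1\infty}$ nor $V_{\infty\g}$]\rm\label{exOsc}
Let $k_1=1$, and compute $k_{j+1}>jk_j$ with $\Ga_{k_{j+1}}<\Ga_{k_j}/j$. Put
$r_k=j\bmod2$ for $k_j\leq k<k_{j+1}$. This sequence is computable, and both
$U_{1m}$ and $V_{k\g}$ have lower limit 0 and upper limit 1.
\end{example}

\begin{example}[A road past heaven]\rm\label{exRoad}
The agent starts at position 1 of an infinite road. At position $n$ it may
step to $n+1$ for reward $\frac12$. Alternatively it may spend $d(n)$ cycles
without reward in a corridor that leads to heaven. There it earns 1 per
cycle, and is free to return to position 1. Choose a computable $d$ with
$\Ga_{n+d(n)}<\frac12\Ga_n$. Then the optimal agent never leaves the road. It
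earns $\frac12$, although every state can be reached from every other and
average value 1 is available at all times. Under a monotone maximal discount
the optimal value tends to 1 for every computable $d$ (Proposition
\ref{propMDP}).
\end{example}

\section{Superadditive Arrays}\label{secSup}

We now prove the limit theorem on which the later sections rest. A {\em
block} is a nonempty set $\{k..m\}$ of consecutive natural numbers.

\begin{definition}[Superadditive array]\label{defSup}
A superadditive array assigns a real $S(I)\geq0$ to every block $I$, such
that $S(I)\geq\sum_jS(I_j)$ whenever the $I_j$ are disjoint blocks contained
in $I$.
\end{definition}

In particular $S(\{k..m\})$ is nondecreasing in $m$. We need two lemmas. The
first says that no enumerable series converges termwise infinitely more
slowly than $\om$. It is a known result of Bienvenu and Downey
\cite{Bienvenu09}. For completeness we include a proof, by the painting
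argument of \cite{Bienvenu12}.

\begin{lemma}[No slower series]\label{lemSlow}
If $t$ is enumerable and $\sum_m\om_mt_m<\infty$, then
$\liminf_mt_m<\infty$.
\end{lemma}

\paradot{Proof}
We may assume $\sum_m\om_mt_m\leq1$. The sets $T_n:=\{m:t_m>2^{n+1}\}$ are
uniformly enumerable, and $\om(T_n)\leq2^{-n-1}$. Let $x_m:=\sum_{i<m}\om_i$.
Fix $n$. When $m$ enters $T_n$, paint the first $2\om_m$ units of length to
the right of $x_m$ that are still unpainted. At each stage the painted set is
a finite union of rational intervals $[p,q)$. Let $G_n$ be the union over all
stages of the interior of this set. Then $(G_n)$ is a test.

Suppose $t_m\to\infty$. Then $T_n$ contains all $m\geq k$ for some $k$. These
$m$ paint disjoint sets of total length $2\Om_k$ to the right of
$x_k=\Om_1-\Om_k$. So one of them paints a point $y>\Om_1$, and at that moment
all of $[x_m,y]$ is painted. Hence $\Om_1\in G_n$ for every $n$, which
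contradicts its randomness.
\qed

The second lemma is purely combinatorial. It looks backward from a cycle $m$,
and says that few cycles see the ratio $S/\om$ oscillate many times. It is a
weighted relative of Hochman's upcrossing inequality for Kingman's theorem
\cite{Hochman09}. The plan of thinning a tower of intervals and comparing the
unions of its levels comes from there and from \cite{Kalikow99}. Our version
must hold without any bound on $S/\om$.

\begin{lemma}[Backward crossings]\label{lemCross}
Let $S$ be a superadditive array and $0<\alpha<\beta$. Call a block $I$ high
if $S(I)>\beta\om(I)$ and low if $S(I)<\alpha\om(I)$. Let $E_n(S)$ be the set
of all $m$ that are the common last element of blocks
$H_1\subseteq L_1\subseteq...\subseteq H_n\subseteq L_n$ with every $H_i$ high
and every $L_i$ low. Then
\[
  \om(E_n(S))\;\leq\;C_0\,\rho_0^n\,\Om_1,
\]
where $C_0<\infty$ and $\rho_0<1$ depend only on $\beta/\alpha$.
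\end{lemma}

The intuition is that disjoint high blocks can fill at most a fraction
$\alpha/\beta$ of a low block. So the union of the blocks should grow by the
factor $\beta/\alpha$ with each crossing, and it can never outweigh $\Om_1$.
The work lies in controlling the overlaps between blocks that belong to
different $m$.

\paradot{Proof}
Choose $\delta\in(0,1)$ with
$\theta:=\alpha/[\beta(1-\delta)^2]<1$, and $p\in\N$ with
$(\beta/\alpha)^p\geq\delta^{-2}$. Let $J:=\lfloor n/2p\rfloor$. From
$\alpha\om(L_i)>S(L_i)\geq S(H_i)>\beta\om(H_i)$ we get
$\om(L_{i+p-1})\geq\delta^{-2}\om(H_i)$. For each $m\in E_n(S)$ we keep only
the blocks
\[
  I_0(m):=H_1,\qquad I_{2j-1}(m):=H_{(2j-1)p+1},\qquad I_{2j}(m):=L_{2jp}
  \qquad(1\leq j\leq J).
\]
Each of them has at least $\delta^{-2}$ times the weight of its predecessor.
Let $E\subseteq E_n(S)$ be finite and nonempty, and
$F_j:=\bigcup_{m\in E}I_j(m)$. We claim that
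\begin{equation}\label{eqGrow}
  \om(F_{2j})\;\leq\;\theta\,\om(F_{2j+2})\qquad(0\leq j<J).
\end{equation}
This gives $\om(E)\leq\om(F_0)\leq\theta^J\Om_1$, which is the lemma with
$C_0=1/\theta$ and $\rho_0=\theta^{1/2p}$. To prove (\ref{eqGrow}), write
$I(m)\subseteq H(m)\subseteq L(m)$ for the blocks of index $2j$, $2j+1$ and
$2j+2$. Then $H(m)$ is high and $L(m)$ is low.

{\em Step 1: disjoint high blocks.} We scan $E$ in decreasing order and hold
a candidate $c$, initially $\max E$. The next element $m$ is treated as
follows.
\begin{itemize}\itemsep0pt
\item If $m\notin H(c)$, we {\em accept} $c$, and $m$ becomes the candidate.
\item If $m\in H(c)$ and $\om(H(m))\geq\om(H(c))/\delta$, we drop $c$, and
$m$ becomes the candidate.
\item Otherwise we {\em attach} $m$ to $c$.
\end{itemize}
The last candidate is accepted. Let $A$ be the set of accepted elements. The
blocks $H(c)$, $c\in A$, are disjoint, because everything scanned from the
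acceptance of $c$ on lies to the left of $H(c)$.

If $m$ is attached to $c$, then $I(m)$ ends in $H(c)$, and
$\om(I(m))\leq\delta^2\om(H(m))<\delta\om(H(c))$. So $I(c)$ and all these
$I(m)$ are covered by $H(c)$ together with the one $I(m)$ that reaches
farthest left. This set has weight at most $(1+\delta)\om(H(c))$. If $c$ is
dropped in favor of $m$, then $\om(H(c))\leq\delta\om(H(m))$. Summing over all
candidates, with a geometric series for the dropped ones, we obtain
\begin{equation}\label{eqStep1}
  \om(F_{2j})\;\leq\;\frac{1+\delta}{1-\delta}\sum_{m\in A}\om(H(m)).
\end{equation}

{\em Step 2: nearly disjoint low blocks.} We scan $A$ in decreasing order,
and {\em select} $m$ unless $H(m)\subseteq L(c)$ for some $c$ selected
before. Let $B$ be the set of selected elements. If $m<c$ are both in $B$,
then $L(c)$ starts to the right of $\min H(m)$, so it misses
$L(m)\setminus H(m)$. Hence the sets $L(m)\setminus H(m)$, $m\in B$, are
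disjoint subsets of $F_{2j+2}$, and
\begin{equation}\label{eqStep2}
  (1-\delta^2)\sum_{m\in B}\om(L(m))\;\leq\;\om(F_{2j+2}).
\end{equation}
Each of the disjoint blocks $H(m)$, $m\in A$, lies in some $L(c)$ with
$c\in B$. Superadditivity therefore gives
\[
  \beta\sum_{m\in A}\om(H(m))\;\leq\;\sum_{m\in A}S(H(m))
  \;\leq\;\sum_{m\in B}S(L(m))\;\leq\;\alpha\sum_{m\in B}\om(L(m)).
\]
Together with (\ref{eqStep1}) and (\ref{eqStep2}) this is (\ref{eqGrow}).
\qed

We allow the array to depend on a random sequence.

\begin{theorem}[Superadditive limit theorem]\label{thSup}
Let $\cal Z$ be finite. For each $z\in{\cal Z}^\infty$ let $S_z$ be a
superadditive array, such that $S_z(\{k..m\})$ is a computable function of
$k$ and $z_{1:m}=z_1...z_m$. Put
\[
  Q_k\;:=\;\frac1{\Om_k}\,\sup_{m\geq k}S_z(\{k..m\}).
\]
\begin{itemize}
\item[(i)] For all rational $0<\alpha<\beta$ there are $C<\infty$ and
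$\rho<1$ such that, for all computable probability measures $P$ and all $n$,
\[
  P[N_{\alpha\beta}(Q)\geq n]\;\leq\;C\,2^{K(P)}\rho^n.
\]
\item[(ii)] If $S$ is bounded and does not depend on $z$, then $Q_k$ converges
to a finite limit.
\end{itemize}
\end{theorem}

The idea is that $n$ upcrossings of $Q$ are visible, looking backward, from
{\em every} late cycle $m$. By Lemma \ref{lemCross} such cycles have small
total weight. By Lemma \ref{lemSlow}, sets that are effectively this small
cannot all contain every late cycle.

\paradot{Proof}
$(i)$ Whether $m\in E_n(S_z)$ depends only on $z_{1:m}$. Let
$B_{m,n}\subseteq{\cal Z}^m$ be the set of strings for which it holds. These
sets are uniformly enumerable, since high and low are defined by strict
inequalities between computable reals. So
$M(B_{m,n}):=\sum_{z\in B_{m,n}}M(z)$ is enumerable, uniformly in $m$ and $n$.

By passing the missing mass of each string on to one of its children, we
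obtain a probability measure $\bar M$ with $\bar M(z)\geq M(z)$ for all
strings. Lemma \ref{lemCross}, applied to each $S_z$, gives
\[
  \sum_m\om_mM(B_{m,n})\;\leq\;\int\om(E_n(S_z))\,d\bar M(z)
  \;\leq\;C_0\rho_0^n\Om_1 .
\]
Take a rational $\rho\in(\rho_0,1)$. Then
$t_m:=\sum_n\rho^{-n}M(B_{m,n})$ is enumerable and $\sum_m\om_mt_m<\infty$.
By Lemma \ref{lemSlow}, $C_1:=\liminf_mt_m$ is finite.

Suppose $k_1<...<k_{2n}$ witness $n$ upcrossings of $Q$. For all large $m$
the block $\{k_j..m\}$ is high for even $j$ and low for odd $j$. Hence
$z_{1:m}\in B_{m,n}$ for all large $m$. By Fatou's lemma and (F2),
\[
  P[N_{\alpha\beta}(Q)\geq n]\;\leq\;\liminf_mP(B_{m,n})
  \;\leq\;c_02^{K(P)}\liminf_m\rho^nt_m\;=\;c_0C_12^{K(P)}\rho^n .
\]

$(ii)$ Part $(i)$ with a one-letter alphabet shows that all upcrossing numbers
are finite, so $Q_k$ converges in $[0,\infty]$. It remains to show that $Q$ is
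bounded. Let $T_n$ be the set of last elements of blocks $I$ with
$S(I)>4^n\om(I)$. Any finite subset of $T_n$ can be covered by disjoint such
blocks: repeatedly take a block that ends at the largest uncovered element.
Hence $\om(T_n)\leq4^{-n}\sup S$. So $t_m:=\sum_{n:m\in T_n}2^n$ satisfies the
assumptions of Lemma \ref{lemSlow}. If $Q$ were unbounded, every $T_n$ would
contain all large $m$, and $t_m$ would tend to infinity.
\qed

\section{Maximal Discounts Share One Horizon}\label{secHor}

An enumerable series becomes a computable superadditive array if longer blocks
are granted more computation time. This observation replaces the constant
factors in Definition \ref{defMax} by limits.

\begin{theorem}[\boldmath Invariance of the horizon, $\Ga_k\sim c_\g\Om_k$]\label{thHor}\hfill
\begin{itemize}
\item[(i)] For every summable enumerable $u$, the limit
$c_u:=\lim_k\frac1{\Om_k}\sum_{i\geq k}u_i$ exists and is finite.
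\item[(ii)] An enumerable discount $\g$ is maximal iff $c_\g>0$. For maximal
$\g$ and $\g'$, the ratio $\Ga_k/\Ga'_k$ has a positive finite limit, and
\[
  \sup_{m\geq k}\Big|\frac{\Ga_m}{\Ga_k}-\frac{\Ga'_m}{\Ga'_k}\Big|\;\to\;0
  \quad\mbox{for}\quad k\to\infty .
\]
\item[(iii)] If $\g$ is maximal and $f(k)\geq k$ is computable, then
$\Ga_{f(k)}/\Ga_k\to1$. In particular $\g_k/\Ga_k\to0$.
\end{itemize}
\end{theorem}

So if $K$ and $K'$ come from two universal machines, then
$\sum_{i\geq k}2^{-K(i)}\big/\sum_{i\geq k}2^{-K'(i)}$ converges. Two old
agents built on these machines agree, uniformly in $m$, on which fraction of
their remaining weight lies beyond cycle $m$. Part $(iii)$ says that this
common horizon outgrows every computable function. That was noted for the
universal discount in \cite{Hutter07}, and for $\g=\om$ it is the
non-speedability of random reals \cite{Merkle20}.

\paradot{Proof}
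$(i)$ Let $S(\{k..m\}):=\sum_{i=k}^mu_{i,m}$. This array is computable and
bounded. It is superadditive, because $u_{i,m}\geq0$ is nondecreasing in $m$.
Its supremum over $m$ is $\sum_{i\geq k}u_i$. Now apply Theorem
\ref{thSup}$(ii)$.

$(ii)$ If $c_\g>0$, then $\Ga'_k/\Ga_k\to c_{\g'}/c_\g<\infty$ for every
enumerable discount $\g'$, so $\g$ is maximal. If $\g$ is maximal, then
$\Om_k=O(\Ga_k)$, so $c_\g>0$. For two maximal discounts,
$(\Ga_m/\Ga'_m)/(\Ga_k/\Ga'_k)\to1$ uniformly in $m\geq k$, which gives the
last claim.

$(iii)$ By $(ii)$ it suffices to treat $\g=\om$. Enlarging $f$, we may assume
that it is increasing and $f(k)>k$. Then
$S(\{k..m\}):=\sum_{f(k)\leq i\leq m}\om_i$ is superadditive, so
$\Om_{f(k)}/\Om_k$ converges. If the limit were below 1, the tails along the
computable sequence $1,f(1),f(f(1)),...$ would decay geometrically, and
$\Om_1$ would be computable.
\qed

\section{Maximal Discount Implies Limit Value}\label{secLim}

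We come to the main result. It has the conclusion of an ergodic theorem, with
computability in the place of stationarity.

\begin{theorem}[\boldmath Existence of the limit value $V_{\infty\g}$]\label{thLim}
Let $\g$ be maximal, for instance $\g_k=2^{-K(k)}$.
\begin{itemize}
\item[(i)] $V_{\infty\g}$ exists for every enumerable sequence of rewards in
$[0,1]$.
\item[(ii)] For every computable environment $\mu$ and computable policy
$\pi$, with $P^{\pi\mu}$-probability 1 the limit $V_{\infty\g}$ exists and
$V^{\pi\mu}_{k\g}(h_{<k})\to V_{\infty\g}$.
\item[(iii)] For $0<\alpha<\beta<1$ there are $C<\infty$ and $\rho<1$,
independent of $\mu$ and $\pi$, such that the number $N$ of upcrossings of
$[\alpha,\beta]$ by $(V_{k\g})_k$ satisfies, with $P=P^{\pi\mu}$,
\[
  P[N\geq n]\;\leq\;C\,2^{K(P)}\rho^n\qquad\mbox{and}\qquad
  \E[N]\;\leq\;C\,(K(P)+1).
\]
\end{itemize}
\end{theorem}

By $(i)$, every enumerable set of cycles, the halting set included, has a
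limiting density under $2^{-K}$. In $(iii)$ we have
$K(P)\leq K(\mu)+K(\pi)+O(1)$. This bound has the form of Solomonoff's bound
on prediction errors \cite{Solomonoff78}: complexity limits how often the
value swings, though not when.

\paradot{Proof}
$(i)$ The sequence $u_i=\g_ir_i$ is enumerable, so $V_{k\g}\to c_u/c_\g$ by
Theorem \ref{thHor}.

$(iii)$ Let $z$ be the history and $S_z(\{k..m\}):=\sum_{i=k}^m\g_{i,m}r_i$.
This satisfies the assumptions of Theorem \ref{thSup}, and
$Q_k=(\Ga_k/\Om_k)V_{k\g}$. Choose rationals
$c_\g\alpha<\alpha'<\beta'<c_\g\beta$. Since $\Ga_k/\Om_k\to c_\g$, there is a
$k_0$, independent of the history, such that for $k\geq k_0$
\[
  V_{k\g}<\alpha\;\Rightarrow\;Q_k<\alpha'\qquad\mbox{and}\qquad
  V_{k\g}>\beta\;\Rightarrow\;Q_k>\beta' .
\]
Hence $N\leq N_{\alpha'\beta'}(Q)+k_0$, and Theorem \ref{thSup}$(i)$ gives the
first bound. The second follows, with a larger $C$, from
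$\E[N]\leq\sum_n\min\{1,C2^{K(P)}\rho^n\}$.

$(ii)$ By $(iii)$, almost surely every rational interval is crossed only
finitely often, so $V_{\infty\g}$ exists. The rest is a standard argument
\cite{Blackwell62}. Put $D_l:=\sup_{i\geq l}|V_{i\g}-V_{\infty\g}|$. For
$k\geq l$,
\[
  \big|V^{\pi\mu}_{k\g}(h_{<k})-\E[V_{\infty\g}|h_{<k}]\big|\;\leq\;\E[D_l|h_{<k}].
\]
By martingale convergence the two conditional expectations tend almost surely
to $V_{\infty\g}$ and $D_l$. Now let $l\to\infty$.
\qed

The linear dependence on complexity cannot be improved, since every few digits
of $\Om_1$ pay for one more oscillation.

\begin{proposition}[\boldmath $N$ can be of order $K$]\label{propTight}
Let $\g$ be maximal and $0<\alpha<\beta<1$. For every $n$ there is a
computable binary reward sequence of complexity $O(n)$ for which $V_{k\g}$
has at least $n$ upcrossings of $[\alpha,\beta]$.
\end{proposition}

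\paradot{Proof}
Fix an integer $B$ with $3/B<\min\{\alpha,1-\beta\}$. Let
$q_j:=(\lfloor B^j\Om_1\rfloor-1)B^{-j}$, and let $k_j$ be the least $k$ with
$\sum_{i<k}\om_i>q_j$. For large $j$ we have $\Om_{k_j}<2B^{-j}$ and
$\Om_{k_j-1}\geq B^{-j}$. By Theorem \ref{thHor} there is an even $j_0$ with
$\Ga_{k_{j+1}}\leq\frac3B\Ga_{k_j}$ for all $j\geq j_0$. For
$j_0\leq j<j_0+2n$ put $r_k=j\bmod2$ on $k_j\leq k<k_{j+1}$, and put $r_k=0$
elsewhere. For these $j$, $V_{k_j\g}$ is within $3/B$ of $j\bmod2$, which
gives $n$ upcrossings. The sequence can be computed from $n$ and
$\lfloor B^{j_0+2n}\Om_1\rfloor$.
\qed

\section{Limit Value Implies Maximal Discount}\label{secConv}

We next show that among computable discounts the assumption of Theorem
\ref{thLim} is exactly right. Example \ref{exOsc} only excludes computable
tails. It is also not enough that the horizon outgrows all computable
functions, since non-speedable reals need not be random \cite{Holzl23}.

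\begin{theorem}[\boldmath $V_{\infty\g}$ always exists $\Leftrightarrow$ $\Ga_1$ is random]\label{thConv}
For a computable discount $\g$ the following are equivalent.
\begin{itemize}\itemsep0pt
\item[(a)] $\Ga_1$ is Martin-L\"of random.
\item[(b)] $\g$ is maximal.
\item[(c)] $V_{\infty\g}$ exists for every computable binary reward sequence.
\end{itemize}
If they fail, some computable binary reward sequence has
$\underline V_{\infty\g}=0$ and $\overline V_{\infty\g}=1$.
\end{theorem}

The idea for the last claim is as follows. A test that covers $\Ga_1$ yields,
for each $k$, a decidable set $D_k$ that contains all late cycles but weighs
much less than cycle $k$ alone. We flip the reward on entering $D_k$, and
repeat this from the cycle of entry. We cannot tell which entry is final, but
false entries carry almost no weight.

\paradot{Proof}
$(a)\Rightarrow(b)$ Compute rationals $0<\om'_k\leq\g_k$ with
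$\g_k-\om'_k\leq2^{-k}$. Their sum differs from $\Ga_1$ by a computable real,
so $\om'$ is a reference series. Theorem \ref{thHor}$(i)$ for $\om'$ shows
that every enumerable discount has tails $O(\Om'_k)$, and $\Om'_k\leq\Ga_k$.

$(b)\Rightarrow(c)$ is contained in Theorem \ref{thLim}$(i)$.

It remains to construct the oscillating sequence when $(a)$ fails. Let $(G_n)$
be a test with $\Ga_1\in\bigcap_nG_n$, and let $G_{n,m}$ be the part of $G_n$
enumerated within $m$ steps. Put $y_m:=\sum_{i<m}\g_i$, and compute a closed
rational interval $J_m\supseteq[y_m,y_{m+1}]$ of length at most
$\g_m+2^{-m}$. Let $t_m$ be the largest $n\leq m$ with $J_m\subseteq G_{n,m}$,
or 0 if there is none. Then $t$ is computable, and $t_m\to\infty$ because the
$J_m$ converge to the point $\Ga_1$. The intervals $[y_m,y_{m+1})$ are
disjoint, so for $n\geq1$
\[
  \sum_{m:\,t_m\geq n}\g_m\;\leq\;\sum_{j\geq n}2^{-j}\;=\;2^{1-n}.
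\]
Compute $g(k)\in\N$ with $2^{1-g(k)}\leq\g_k/(k+1)$, and let
$D_k:=\{m:t_m\geq g(k)\}$. These sets are uniformly decidable and cofinite.
Their $\g$-weight is at most $\g_k/(k+1)$, so in particular $k\notin D_k$.
Define, non-effectively,
\[
  k_0:=1,\qquad k_{j+1}:=1+\max(\N\setminus D_{k_j})\;>\;k_j .
\]

The reward $r_m$ is computed by imitating this recursion up to $m$. Start with
$l_0:=1$. As long as $m\in D_{l_j}$, put
$l_{j+1}:=1+\max(\{1..m\}\setminus D_{l_j})$. Then $l_j<l_{j+1}\leq m$, so we
reach a first $j$ with $m\notin D_{l_j}$. Set $r_m:=j\bmod2$.

Let $m\geq k_j$. If $i<j$ and $l_i=k_i$, then $m\geq k_{i+1}$ implies
$m\in D_{k_i}$ and $l_{i+1}=k_{i+1}$. By induction the procedure reaches
$l_j=k_j$. So $r_m=j\bmod2$ for all $m\geq k_j$ outside $D_{k_j}$, and
\[
  |V_{k_j\g}-(j\bmod2)|\;\leq\;\frac1{\Ga_{k_j}}\sum_{m\in D_{k_j}}\g_m
  \;\leq\;\frac1{k_j+1}\;\to\;0 .
\]
This proves the last claim, and with it $(c)\Rightarrow(a)$.
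\qed

\section{Limit Value Extends Average Value}\label{secAv}

Maximal discounts share their horizon, but they may distribute their weight
differently within it, and so arrive at different limit values. For monotone
discounts we can say exactly how large the disagreement is. The average value
turns out to be the part of the limit value that does not depend on the
choice of $\g$.

\begin{theorem}[\boldmath $V_{\infty\g}$ versus $U_{1\infty}$]\label{thAv}\hfill
\begin{itemize}
\item[(i)] For monotone maximal $\g$ and arbitrary rewards,
$\underline U_{1\infty}\leq\underline V_{\infty\g}\leq
\overline V_{\infty\g}\leq\overline U_{1\infty}$.
\item[(ii)] For computable rewards, the limits $V_{\infty\g}$ of the
computable monotone maximal discounts are dense in
$[\underline U_{1\infty},\overline U_{1\infty}]$. In particular $U_{1\infty}$
exists iff they all coincide.
\end{itemize}
\end{theorem}

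\paradot{Proof}
$(i)$ Let $\delta_m:=\g_m-\g_{m+1}\geq0$. As in \cite[Sec.5]{Hutter06},
summation by parts gives, for $k>1$,
\begin{equation}\label{eqAbel}
  \Ga_kV_{k\g}=\sum_{m\geq k}m\delta_mU_{1m}-(k-1)\g_kU_{1,k-1},\qquad
  \sum_{m\geq k}m\delta_m=\Ga_k+(k-1)\g_k .
\end{equation}
With $l:=\lceil k/2\rceil$, monotonicity and Theorem \ref{thHor}$(iii)$ yield
$\frac k2\g_k\leq\Ga_l-\Ga_{2l+1}=o(\Ga_k)$. So up to an error $o(1)$,
$V_{k\g}$ is a convex combination of those $U_{1m}$ with $m\geq k$ and
$\delta_m>0$.

$(ii)$ Given a rational $q<\overline U_{1\infty}$, compute $m_1<m_2<...$ with
$U_{1m_j}>q$, and put $\g^+_k:=\sum_{j:m_j\geq k}\om_j/m_j$. This discount is
monotone. It is computable, because the terms with $j\geq n$ add up to at most
$\Om_1/n$. Its sum is $\Om_1$, so it is maximal by Theorem \ref{thConv}. Its
$\delta_m$ vanish unless $m$ is one of the $m_j$, so $V_{\infty\g^+}\geq q$ by
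the proof of $(i)$. In the same way, every rational
$q'>\underline U_{1\infty}$ has a $\g^-$ with $V_{\infty\g^-}\leq q'$.

For rational $s\in[0,1]$ the discount $s\g^++(1-s)\g^-$ is again computable,
monotone and maximal. Its limit value is the mean of $V_{\infty\g^+}$ and
$V_{\infty\g^-}$ with weights $sc_{\g^+}$ and $(1-s)c_{\g^-}$. These means are
dense between the two values.
\qed

\section{Optimal Value}\label{secOpt}

Optimal policies for a maximal discount need not be computable, so Theorem
\ref{thLim} does not apply to them. But optimal values over finite blocks are
computable, and their minimum over histories is superadditive.

It costs nothing to admit an opponent. In a {\em computable game}, an opponent
with policy $\tau$ picks one of finitely many actions simultaneously with the
agent. The percept probabilities depend computably on the history and on both
actions, and both players see the whole history. The opponent minimizes the
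agent's value. The game that starts after $h$ has a minimax value
$V^*_{k\g}(h)$, because its payoff is a uniform limit of payoffs of finite
games. An environment is a game in which the opponent has one action. Let
$V^{\min}_{k\g}$ and $V^{\max}_{k\g}$ be the minimum and the maximum of
$V^*_{k\g}(h)$ over all histories $h$ of $k-1$ cycles.

\begin{theorem}[\boldmath Existence of the optimal limit values]\label{thOpt}
Let $\g$ be maximal. In every computable game the limits
\[
  v^{\min}:=\lim_kV^{\min}_{k\g}\qquad\mbox{and}\qquad
  v^{\max}:=\lim_kV^{\max}_{k\g}
\]
exist. For every $\eps>0$ the agent has a computable policy $\pi$ with
$V^{\pi\tau}_{k\g}(h)\geq v^{\min}-\eps$ for all large $k$, uniformly in the
history $h$ and in the (possibly incomputable) policy $\tau$. Likewise the
opponent has a computable policy that holds the value below $v^{\max}+\eps$.
\end{theorem}

\paradot{Proof}
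Let $S(\{k..m\})$ be the minimum over $h$ of the value of the finite game that
starts after $h$ and has payoff $\sum_{i=k}^m\g_{i,m}r_i$. This array is
computable and bounded by $\Ga_1$. Given disjoint sub-blocks of $\{k..m\}$,
the agent can play in each of them an optimal strategy for the history reached
at its start. Rewards are nonnegative and $\g_{i,m}$ is nondecreasing in $m$,
so $S$ is superadditive. The payoff differs from $\Ga_kV_{k\g}$ by at most
$\Ga_k-\sum_{i=k}^m\g_{i,m}$, which tends to 0 with $m$. Hence
$\sup_mS(\{k..m\})=\Ga_kV^{\min}_{k\g}$. By Theorems \ref{thSup}$(ii)$ and
\ref{thHor}$(ii)$, $v^{\min}$ exists.

For the policy we may assume $v^{\min}>\eps$. Take a rational $q$ with
$c_\g(v^{\min}-\eps)<q<c_\g v^{\min}$. There is a $k_0$ such that every
$k\geq k_0$ has an $m$ with $S(\{k..m\})>q\,\om(\{k..m\})$. As the inequality
is strict, some strategy with rational probabilities guarantees more than
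$q\,\om(\{k..m\})$ on this block after every history. Such an $m$ and such a
strategy can be found by search. Starting from $k_0$ and repeating, we get a
computable partition into blocks and a computable policy $\pi$. Let $f(k)$ be
the first start of a block that is at least $k$. Then
$\Ga_kV^{\pi\tau}_{k\g}(h)\geq q\,\Om_{f(k)}$ for all $h$ and $\tau$, and
$q\,\Om_{f(k)}/\Ga_k\to q/c_\g>v^{\min}-\eps$ by Theorem \ref{thHor}.

Exchanging the players and replacing $r$ by $1-r$ gives the claims about
$v^{\max}$.
\qed

We call a computable environment $\mu$ {\em recoverable} if
$v^{\min}=v^{\max}=:v_\mu$, that is, if the optimal value asymptotically
forgets the past. Related conditions appear in \cite{Ryabko08,Leike16}. In a
recoverable environment $V^{*\mu}_{k\g}(h)\to v_\mu$ uniformly in $h$. Bandits
whose payoff probabilities vary computably with time are trivially
recoverable. Here is a larger supply.

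A {\em computable MDP} has states $s\in{\cal S}\subseteq\N$, one of them
initial. Its percept probabilities depend computably on state and action, and
its next state is a computable function of state, action and percept. It is
{\em communicating} if every state can be reached from every other with
probability arbitrarily close to 1. No bound on the travel time is assumed.

\begin{proposition}[Communicating implies recoverable]\label{propMDP}
For monotone maximal $\g$, every computable communicating MDP is recoverable.
Moreover $v_\mu\geq\liminf_m\E[U_{1m}]$ under every policy.
\end{proposition}

\paradot{Proof}
Fix a rational $\eps>0$. The finitely many states that can occur in cycle $k$
can be computed. By search we find a $d(k)$ such that each of them can be
reached from each other within $d(k)$ cycles with probability above $1-\eps$.

Let $h'$ attain $V^{\max}_{k\g}$, and let $\bar r_i$ be the expected rewards of
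the optimal policy after $h'$. After any other history of $k-1$ cycles the
agent can head for the state of $h'$, and on arrival, with some delay
$e\leq d(k)$, imitate that policy. By monotonicity it then collects at least
\[
  \sum_{i\geq k}\g_{i+e}\bar r_i
  \;\geq\;\Ga_kV^{\max}_{k\g}-\sum_{i\geq k}(\g_i-\g_{i+e})
  \;\geq\;\Ga_kV^{\max}_{k\g}-(\Ga_k-\Ga_{k+d(k)}).
\]
Theorem \ref{thHor}$(iii)$ gives $v^{\min}\geq v^{\max}-\eps$. The second
claim follows from Theorem \ref{thAv}$(i)$, applied to the expected rewards.
\qed

The value $v_\mu$ can also be attained without knowing $\mu$. Let $\cal M$ be
a class of computable environments with prior weights $w_\nu>0$ that sum to 1.
A {\em Bayes-optimal} policy $\pi^\xi$ maximizes the posterior mean of
$V^{\pi\nu}_{k\g}(h)$ after every history $h$ of positive probability.

\begin{theorem}[\boldmath Bayes attains the limit value $v_\mu$]\label{thBayes}
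Let $\g$ be maximal, and let all members of $\cal M$ be recoverable. Then for
every $\mu\in\cal M$,
\[
  V^{\pi^\xi\mu}_{k\g}(h_{<k})\;\to\;v_\mu\qquad P^{\pi^\xi\mu}\mbox{-almost surely.}
\]
\end{theorem}

Since the optimal values converge, each hypothesis promises a definite reward
level. Finitely many such promises can be checked within a small fraction of
the remaining weight. The passage from this auxiliary policy to $\pi^\xi$
follows \cite[Thm.7]{Hutter02}.

\paradot{Proof}
Fix $\eps>0$ and a finite ${\cal F}\subseteq\cal M$ of prior weight at least
$1-\eps$. We first construct, for all large $k$, a policy $\tilde\pi_k$ with
\begin{equation}\label{eqAux}
  V^{*\nu}_{k\g}(h)-V^{\tilde\pi_k\nu}_{k\g}(h)\;\leq\;\eps
  \qquad\mbox{for all $\nu\in\cal F$ and all $h$.}
\end{equation}
Choose $n$ with $n^{-1/3}+|{\cal F}|(n^{2/3}+2)/n\leq\eps/2$. As
$\g_i/\Ga_i\to0$, we can cut the cycles from $k$ on into $n$ consecutive
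segments, the last one infinite, each of $\g$-weight $(1+o(1))\Ga_k/n$. Let
$R_j\in[0,1]$ be the $\g$-weighted mean reward in segment $j$. Then
$V_{k\g}=\frac1n\sum_jR_j+o(1)$.

Suppose $\nu\in\cal F$ is true and its optimal policy is followed in segment
$j$, which consists of the cycles $l\leq i<l'$. Given the past, the expected
discounted reward in this segment is
\[
  \Ga_lV^{*\nu}_{l\g}-\Ga_{l'}\E[V^{*\nu}_{l'\g}]
  \;=\;(\Ga_l-\Ga_{l'})v_\nu+o(\Ga_k),
\]
uniformly in the history, with $\Ga_\infty=0$. So for large $k$ the
conditional mean of $R_j$ is at least $v_\nu-1/n$.

The policy $\tilde\pi_k$ goes through $\cal F$ in order of decreasing $v_\nu$,
and follows the optimal policy of its current hypothesis $\nu$. At the end of
a segment it moves on to the next hypothesis, if there is one, when the sum of
$v_\nu-R_j$ over the segments spent on $\nu$ exceeds $n^{2/3}+1$. For the true
$\nu$ this sum is at most 1 plus a martingale with at most $n$ increments in
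$[-1,1]$. By Kolmogorov's inequality the true $\nu$ exceeds the threshold with
probability at most $n^{-1/3}$. If it does not, every hypothesis used promises
at least $v_\nu$ per segment and falls short by at most $n^{2/3}+2$ in total.
Hence $\E[\frac1n\sum_jR_j]\geq v_\nu-\eps/2$, which gives (\ref{eqAux}).

Now let $\pi^\xi$ run in $\mu$, and let $Z^\nu_k$ be the likelihood ratio of
$\nu$ to $\mu$ on $h_{<k}$. It is a nonnegative supermartingale with
$Z^\nu_1=1$, and the posterior is proportional to $w_\nu Z^\nu_k$. By
Bayes-optimality and (\ref{eqAux}), for large $k$
\begin{align*}
  w_\mu\big(V^{*\mu}_{k\g}-V^{\pi^\xi\mu}_{k\g}\big)
  &\leq\sum_\nu w_\nu Z^\nu_k\big(V^{*\nu}_{k\g}-V^{\pi^\xi\nu}_{k\g}\big)
  \leq\sum_\nu w_\nu Z^\nu_k\big(V^{*\nu}_{k\g}-V^{\tilde\pi_k\nu}_{k\g}\big)\\
  &\leq\eps\sum_{\nu\in\cal F}w_\nu Z^\nu_k+\sum_{\nu\notin\cal F}w_\nu Z^\nu_k .
\end{align*}
The right-hand side is a nonnegative supermartingale that starts at no more
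than $2\eps$. So it ever exceeds $\sqrt\eps$ with probability at most
$2\sqrt\eps$. Since $\eps$ was arbitrary and $V^{*\mu}_{k\g}\to v_\mu$, the
theorem follows.
\qed

Without recoverability, the optimal value along the optimal agent's own
history may keep moving between $v^{\min}$ and $v^{\max}$. The reason is that
an environment can pay the agent for revealing the digits of $\Ga_1$. This
also shows that computability of $\pi$ cannot be dropped from Theorem
\ref{thLim}.

\begin{proposition}[Oscillation along the optimal history]\label{propDigits}
For every computable maximal $\g$ there is a computable environment with two
actions and binary rewards in which $V^{*\mu}_{k\g}(h_{<k})$ almost surely
diverges under every optimal policy.
\end{proposition}

\paradot{Proof}
Let $y_k:=\sum_{i<k}\g_i$. As $\Ga_{k+1}/\Ga_k\to1$, there is an $l\in\N$ with
$2^{-l-k}\leq\Ga_{k+1}$ for all $k$. Put $q_0:=2^{-l}\lfloor2^l\Ga_1\rfloor$.
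Actions $a_n\in\{0,1\}$ define $q_n:=q_{n-1}+a_n2^{-l-n}$. For $n\leq\infty$
let $\phi_n$ be $\frac12$ on $[0,q_0)$, be 1 on the second half of each
interval $[q_{i-1},q_i)$ with $i\leq n$, and be 0 elsewhere. The probability
of $r_k=1$ is the mean of $\phi_k$ over $[y_k,y_{k+1}]$.

The expected discounted reward sum is at most the expectation of
$\int_0^{\Ga_1}\phi_\infty$. This integral is at most $\frac12\Ga_1$. As
$\Ga_1$ is irrational, equality holds only if $q_\infty=\Ga_1$, that is, if
the actions are the remaining binary digits of $\Ga_1$. For these actions
$q_k\geq\Ga_1-2^{-l-k}\geq y_{k+1}$, so $\phi_k=\phi_\infty$ on
$[y_k,y_{k+1})$, and $\frac12\Ga_1$ is attained. Thus an optimal policy almost
surely outputs these digits, and $V^{*\mu}_{k\g}=\psi(y_k)$, where $\psi(y)$
is the mean of $\phi_\infty$ over $[y,\Ga_1]$.

Infinitely many $a_n$ equal 1. For these, $\psi(q_{n-1})=\frac12$, while
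$\psi\geq\frac23$ at the midpoint of $[q_{n-1},q_n]$, because
$\Ga_1-q_n\leq q_n-q_{n-1}$. Finally $|\psi(y)-\psi(y_k)|\leq\g_k/\Ga_k\to0$
for $y\in[y_k,y_{k+1}]$, so $\psi(y_k)$ diverges.
\qed

\section{Discussion}\label{secDisc}

The comparison of average and discounted value in \cite{Hutter06} presupposes
that at least one of the limits exists. For computable interactions, the
universal discount and the other maximal discounts make this assumption
unnecessary. They give every such interaction a limit value, and every
computable game a worst-history and a best-history optimal limit value. They
all have the same horizon, and the monotone ones reproduce the average value
where it exists. No other computable discount gives a limit value in all
computable environments.

There is a price. The horizon outgrows every computable function, so these
discounts are suited to defining long-run performance and not to planning in
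practice. Where $U_{1\infty}$ does not exist, the limit value depends on the
choice of the maximal discount, to the extent given by Theorem \ref{thAv}.

We proved necessity of maximality only for computable discounts, and have no
description of all enumerable discounts for which the limit value always
exists. The best constant in Theorem \ref{thLim}$(iii)$ is also left open.

\begin{small}
\begin{thebibliography}{LLOH16}

\bibitem[And17]{Andreev17}
M.~Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170, 2017.

\bibitem[BD62]{Blackwell62}
D.~Blackwell and L.~Dubins. Merging of opinions with increasing information.
{\em Annals of Mathematical Statistics}, 33:882--886, 1962.

\bibitem[BD09]{Bienvenu09}
L.~Bienvenu and R.~Downey. Kolmogorov complexity and Solovay functions.
In {\em Proc. STACS}, 2009.

\bibitem[BL17]{Barmpalias17}
G.~Barmpalias and A.~Lewis-Pye. Differences of halting probabilities.
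{\em Journal of Computer and System Sciences}, 89:349--360, 2017.

\bibitem[BS12]{Bienvenu12}
L.~Bienvenu and A.~Shen. Random semicomputable reals revisited.
In {\em Computation, Physics and Beyond}, LNCS 7160. Springer, 2012.
arXiv:1110.5028.

\bibitem[DH10]{Downey10}
R.~Downey and D.~Hirschfeldt. {\em Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem[HJ23]{Holzl23}
R.~H\"olzl and P.~Janicki. Benign approximations and non-speedability.
Preprint, 2023.

\bibitem[Hoc09]{Hochman09}
M.~Hochman. Upcrossing inequalities for stationary sequences and applications.
{\em Annals of Probability}, 37(6):2135--2149, 2009.

\bibitem[Hut02]{Hutter02}
M.~Hutter. Self-optimizing and Pareto-optimal policies in general environments
based on Bayes-mixtures. In {\em Proc. COLT}, 2002. arXiv:cs/0204040.

\bibitem[Hut06]{Hutter06}
M.~Hutter. General discounting versus average reward.
In {\em Proc. ALT}, 2006. arXiv:cs/0605040.

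\bibitem[Hut07]{Hutter07}
M.~Hutter. Universal algorithmic intelligence: A mathematical
top$\rightarrow$down approach. In {\em Artificial General Intelligence}.
Springer, 2007. arXiv:cs/0701125.

\bibitem[Kin68]{Kingman68}
J.~F.~C.~Kingman. The ergodic theory of subadditive stochastic processes.
{\em Journal of the Royal Statistical Society B}, 30:499--510, 1968.

\bibitem[KS01]{Kucera01}
A.~Ku\v cera and T.~Slaman. Randomness and recursive enumerability.
{\em SIAM Journal on Computing}, 31:199--211, 2001.

\bibitem[KW99]{Kalikow99}
S.~Kalikow and B.~Weiss. Fluctuations of ergodic averages.
{\em Illinois Journal of Mathematics}, 43:480--488, 1999.

\bibitem[LLOH16]{Leike16}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is
asymptotically optimal in general environments. In {\em Proc. UAI}, 2016.
arXiv:1602.07905.

\bibitem[LV08]{Li08}
M.~Li and P.~Vit\'anyi. {\em An Introduction to Kolmogorov Complexity and Its
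Applications}. Springer, 3rd edition, 2008.

\bibitem[Mil17]{Miller17}
J.~S.~Miller. On work of Barmpalias and Lewis-Pye: A derivation on the d.c.e.\
reals. In {\em Computability and Complexity}, LNCS 10010. Springer, 2017.

\bibitem[MT20]{Merkle20}
W.~Merkle and I.~Titov. Speedable left-c.e.\ numbers.
In {\em Proc. CSR}, 2020.

\bibitem[RH08]{Ryabko08}
D.~Ryabko and M.~Hutter. On the possibility of learning in reactive
environments with arbitrary dependence.
{\em Theoretical Computer Science}, 405:274--284, 2008.

\bibitem[Sol78]{Solomonoff78}
R.~J.~Solomonoff. Complexity-based induction systems: Comparisons and
convergence theorems. {\em IEEE Transactions on Information Theory},
24:422--432, 1978.

\bibitem[Tit24]{Titov24}
I.~Titov. Extending the limit theorem of Barmpalias and Lewis-Pye to all reals.
arXiv:2407.14445, 2024.

\end{thebibliography}
\end{small}

\end{document}
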